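# Federated Semi-Supervised Learning with Stale Gradient Corrections: Tight Noise-Free Rates and a Limit Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient corrections protect federated supervised learning from non-i.i.d. data. In federated semi-supervised learning (Fed-SSL), however, the pseudo labels are renewed in every round, so a correction built from earlier rounds refers to an outdated objective. For their Fed-SHVR algorithm, Wang, Wang, Sun and Chang control this effect with a step size of order $1/\kappa$, where $\kappa$ is inversely proportional to the weight of the label regularizer. We prove under their assumptions that order $\kappa^{-1/3}$ suffices. With exact gradients and equal numbers of local steps, the smallest squared gradient norm over $T$ server iterates is $\mathcal O(\min\{\kappa^{1/3}/T,\;T^{-2/3}\})$ for large $\kappa$ and $T$.

Our main result is a matching lower bound. It holds for every deterministic zero-sum correction chosen before relabeling, with at least two local steps, plain model averaging, and non-increasing step sizes in the stable range of gradient descent. The hard instances use hard labels or a quadratic label regularizer, and their dimension and number of classes grow with $T$. For the usual sharpening rule, a limit cycle of logistic regression on six data points shows that the exponent $1/3$ is still sharp. Finally, alternating zero and nonzero step sizes restores the noise-free rate $\mathcal O(1/T)$ uniformly in $\kappa$.

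## I. Introduction

Federated learning (FL) saves communication by letting each client take several gradient steps before the server averages the models [2]. When the clients hold different data, these steps drift apart. The resulting bias contributes a term of order $T^{-2/3}$ to the convergence rate of federated averaging (FedAvg), where $T$ is the number of rounds [3], [4]. SCAFFOLD [4] and VRL-SGD [5] add to each local gradient a correction computed in the previous round. With exact gradients, this gives the rate $\mathcal O(1/T)$ on smooth nonconvex problems.

In Fed-SSL, most data are unlabeled, and the clients train on pseudo labels predicted by the global model. Wang, Wang, Sun and Chang [1] treat these labels as a second block of variables. Their Fed-SHVR algorithm relabels once per round and combines gradient corrections with normalized averaging [6]. They prove the rate $\mathcal O(1/\sqrt T)$, but the admissible step size is proportional to the weight $\alpha_1$ of the label regularizer. The guarantee therefore weakens as the labels become sharper, and it excludes the hard labels of [7].

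For a fixed level of gradient noise, the exponent $1/2$ cannot be improved even in supervised learning [8]. What remains open is the step-size condition and the noise-free part of the rate, which is the part that corrections are designed to improve. This leads to our question: *how much can a correction achieve if it is computed before the labels change?*

### A. Related Works

Lower bounds of order $T^{-2/3}$ are known for FedAvg on heterogeneous convex problems [9], [10]. They exploit clients with different curvatures, and our constructions use the same source of bias. Those bounds concern a method without corrections. For SCAFFOLD, recent work gives sharp rates under Hessian similarity [11] and relates its weak practical performance to the edge of stability [12]. In these works the local objectives do not change between rounds.

Algorithm-independent bounds give $\Omega(1/T)$ with exact gradients [13], [14], and gradient descent attains this rate. They therefore cannot detect the cost of an outdated correction. From this literature we borrow the use of a chain of orthogonal directions chosen by a resisting oracle [13], [15].

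The closest work is [1]. Our upper bound refines its descent argument, using drift estimates of the kind found in [4], [5]. Corrections based on freshly exchanged gradients appear in federated SVRG [16] and FedLin [17], and our alternating schedule reproduces that idea inside Fed-SHVR. We know of no earlier lower bound for corrected local methods under relabeling.

### B. Contributions

Below, $\kappa\propto1/\alpha_1$ measures the sensitivity of the pseudo labels.

- **Convergence analysis:** We weaken the step-size condition of Fed-SHVR from order $1/\kappa$ to order $\kappa^{-1/3}$. We also bound the error when this condition fails, which includes hard labels (Theorem 1).
- **Lower bound:** We prove that the noise-free rate $\min\{\kappa^{1/3}/T,\,T^{-2/3}\}$ is optimal among deterministic zero-sum corrections chosen before relabeling, under the step-size and averaging restrictions of Theorem 2. The correction may use the complete past objectives of all clients. With hard labels, every such method falls back to the exponent of FedAvg.
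- **Limit cycle:** For binary logistic regression with the sharpening rule of [1], we construct an attracting cycle at small step sizes. It appears within a logarithmic factor of our convergence threshold (Theorem 4).
- **Algorithm design:** Setting every other step size to zero removes the dependence on $\kappa$ (Theorem 3). Thus the monotonicity assumption in the lower bound cannot be dropped.

**Synopsis:** Section II states the problem, and Section III describes the algorithms. Section IV gives the upper and lower bounds. Section V presents the logistic regression example, and Section VI concludes. The proofs of the theorems are in the appendices.

## II. Problem Formulation

There are $K$ clients with weights $\omega_k\ge0$ summing to one. Client $k$ holds a labeled set $\mathcal L_k$ and an unlabeled set $\mathcal U_k$. Its pseudo labels $v_k$ range over $\mathcal V_k$, a product of probability simplices with one factor per unlabeled sample. The problem of [1] is to minimize $F(\theta,v)=\sum_k\omega_kF_k(\theta,v_k)$, where
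$$
F_k(\theta,v_k)=L_{\rm CE}(\theta;\mathcal L_k)+\alpha_0L_{\rm CE}(\theta;\mathcal U_k,v_k)+\alpha_1r_1(v_k)+\alpha_2r_2(\theta).\tag{1}
$$
Here $L_{\rm CE}$ is the average cross entropy of a classifier with parameter $\theta$, and $r_1,r_2$ are regularizers. Apart from $r_1$, the function $F_k$ is affine in $v_k$. We write $\Phi(\theta)=\min_vF(\theta,v)$.

The convergence theorem of [1] allows any strongly convex $r_1$. The default choice is the average Kullback–Leibler (KL) divergence to the uniform distribution. The optimal label is then proportional to the predicted probabilities raised to the power $\alpha_0/\alpha_1$ [1, Lemma 1], which is the sharpening rule of [18]. For $\alpha_1=0$, a most probable class is an optimal label.

## III. Fed-SHVR and Stale Corrections

We consider methods whose round $t$ consists of the following two updates.

**Client Update:** Given the server model $\theta^t$, client $k$ relabels its data and freezes the labels:
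$$
v_k^{t+1}\in\arg\min_{v_k\in\mathcal V_k}F_k(\theta^t,v_k),\qquad f_k^t=F_k(\cdot,v_k^{t+1}).
$$
Ties are broken by a fixed rule. Starting from $\theta_k^{t,0}=\theta^t$, it takes $\tau_k$ steps
$$
\theta_k^{t,q}=\theta_k^{t,q-1}-\eta_t\,(g_k^{t,q}+d_k^t),\tag{2}
$$
where $g_k^{t,q}$ is a stochastic gradient of $f_k^t$ at $\theta_k^{t,q-1}$. The corrections are zero-sum, that is, $\sum_k\omega_kd_k^t=0$.

**Server Update:** Put $\bar\tau=\sum_k\omega_k\tau_k$, $\bar g_k^t=\tau_k^{-1}\sum_qg_k^{t,q}$ and $\bar g^t=\sum_k\omega_k\bar g_k^t$. Normalized averaging gives
$$
\theta^{t+1}=\theta^t-h_t\bar g^t,\qquad h_t=\eta_t\bar\tau.\tag{3}
$$
When all $\tau_k$ are equal, this is the plain weighted average of the local models.

By [1, Remark 1], Fed-SHVR is the case
$$
d_k^1=0,\qquad d_k^{t+1}=\bar g^t-\bar g_k^t.\tag{4}
$$
Our lower bound applies to a much larger class.

**Definition 1.** A method of the form (2)–(3) is a *stale-correction method* if $\eta_t$ and $d_1^t,\dots,d_K^t$ are deterministic functions of the earlier rounds. They may depend on $T$, the problem constants, $\theta^t$, and the iterates, gradients, labels and entire functions $f_k^s$ of all clients in all rounds $s<t$. No bound is placed on the corrections.

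**Remark 1.** The class contains Fed-SHVR. It also contains the relabeling versions of FedAvg, FedNova, VRL-SGD, and both options of SCAFFOLD with full participation and unit server step. Averaging or extrapolating past corrections stays within the class. So does recomputing exact gradients at $\theta^t$ under the old labels.

## IV. Convergence Analysis

### A. Assumptions

All norms are Euclidean unless stated otherwise.

**Assumption 1.** The regularizer $r_1$ is $\mu$-strongly convex on each $\mathcal V_k$. We put $m=\mu\alpha_1\ge0$.

**Assumption 2.** For all $k,\theta,\theta'$ and all $v_k,v_k'\in\mathcal V_k$,
$$
\|\nabla_\theta F_k(\theta,v_k)-\nabla_\theta F_k(\theta',v_k')\|\le L\|\theta-\theta'\|+G\|v_k-v_k'\|.
$$

**Assumption 3.** Conditionally on the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$. The clients sample independently.

The setting of [1] satisfies these assumptions with $G=L$. Let $D$ be the largest diameter of the sets $\mathcal V_k$, and let
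$$
\kappa=\frac{G^2}{Lm},\qquad \zeta=GD,\qquad \Delta\ge\Phi(\theta^1)-\sum_k\omega_k\inf F_k.
$$
Hard labels correspond to $\kappa=\infty$. The number $\zeta$ bounds the change of a local gradient caused by relabeling. We make no assumption on the gradient dissimilarity between clients.

### B. Convergence Analysis of Fed-SHVR

The optimality gap of [1] has two parts, whose expectations are
$$
P_t=\mathbb E\|\nabla_\theta F(\theta^t,v^{t+1})\|^2,\qquad W_t=\sum_k\omega_k\mathbb E\|v_k^{t+1}-v_k^t\|^2.
$$
Since $v^{t+1}$ is exactly optimal for $\theta^t$, the term $P_t$ alone measures the stationarity of $(\theta^t,v^{t+1})$. A lower bound on $P_t$ also bounds the full gap from below. Define
$$
\hat\tau=\max_k\tau_k,\qquad \sigma_1^2=\sigma^2\sum_k\frac{\omega_k^2}{\tau_k},\qquad \sigma_2^2=\sigma^2\sum_k\frac{\omega_k}{\tau_k}.
$$

**Theorem 1.** *Let Assumptions 1–3 hold. Run Fed-SHVR with a constant step size $\eta>0$, and put $h=\eta\bar\tau$ and $b=L\eta\hat\tau$. If $b\le1/10$, then*
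$$
\frac1T\sum_{t=1}^T\Big(P_t+\frac m{2h}W_{t+1}\Big)\le\frac{3\Delta}{hT}+3Lh\sigma_1^2+34b^2\sigma_2^2+23b^2\zeta^2\,\mathbf 1\{40\kappa Lhb^2>1\}.\tag{5}
$$

*Proof:* See Appendix A.

**Remark 2.** Theorem 1 of [1] requires $\eta\le4\mu\alpha_1/(\bar\tau(2L^2+1))$, which implies $Lh\le2/\kappa$. Its noise-free term is therefore at best of order $\kappa L\Delta/T$. When the $\tau_k$ are equal, we have $b=Lh$, and the last term of (5) vanishes as soon as $Lh\le(40\kappa)^{-1/3}$. The improvement comes from retaining the factor $b^2$ with which label changes enter the client drift.

### C. Lower Bound for Stale Corrections

We now show that no choice of stale corrections can remove the last term of (5).

**Theorem 2.** *Let $L,\zeta>0$, $\Delta\ge\zeta^2/L$, $\kappa\in[512,\infty]$ and $T\ge1$. Fix $\rho>0$ with $\kappa^{-1/3}\le\rho\le1/8$. Take two equally weighted clients with exact gradients, $\tau_1=\tau_2=\tau\ge2$, and $\theta^1=0$.*

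*For every stale-correction method with $2/L\ge\eta_1\ge\eta_2\ge\dots\ge0$, there is an instance of (1) that satisfies Assumptions 1–3 with constants $L,\kappa,\zeta,\Delta$, and on which the following hold for all $t\le T$:*

1. *If $Lh_t\ge64\rho$, then $\Phi(\theta^t)=\Phi(\theta^1)$ and $P_t\ge\rho^2\zeta^2/36$.*
2. *In every case,*
$$
P_t\ge\min\Big\{\frac{\rho^2\zeta^2}{36},\ \frac{L\Delta}{128\rho T}\Big\}.
$$

*The instance has dimension $2T+1$, has $T+1$ classes, and uses $r_1(v)=\frac12\|v\|^2$, with $\alpha_1=0$ when $\kappa=\infty$.*

*Proof:* See Appendix B.

In the construction, each relabeling makes the clients disagree along a direction that no earlier round has revealed. Averaging the two local models then raises the loss of the label they have just trained on. That label is replaced by a new one, and the process repeats.

For a constant step size with $64\kappa^{-1/3}\le Lh\le8$, take $\rho=Lh/64$. Part 1 then gives $P_t\ge(Lh\zeta/384)^2$ for arbitrarily many rounds. Hence, for equal $\tau_k\ge2$, both the threshold and the size of the last term of (5) are correct up to constants.

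**Corollary 1.** *Suppose that $\kappa\ge512$, $L\Delta\ge\zeta^2$ and $T\ge512L\Delta/\zeta^2$, and put*
$$
\mathcal E_T=\min\Big\{\frac{\kappa^{1/3}L\Delta}T,\ \Big(\frac{L\Delta\zeta}T\Big)^{2/3}\Big\}.
$$
*With exact gradients and equal $\tau_k$, Fed-SHVR with a suitable constant step size achieves $\min_{t\le T}P_t\le31\,\mathcal E_T$. Every method covered by Theorem 2 has $\min_{t\le T}P_t\ge\mathcal E_T/128$ on some instance.*

*Proof:* Let $\rho=\max\{\kappa^{-1/3},(L\Delta/(\zeta^2T))^{1/3}\}\le1/8$. Then $\mathcal E_T=L\Delta/(\rho T)\le\rho^2\zeta^2$, and Theorem 2 gives the lower bound.

For the upper bound, take $Lh=\rho/10$ in (5). The first term equals $30\mathcal E_T$. If $\rho=\kappa^{-1/3}$, the last term vanishes. Otherwise $\rho^2\zeta^2=\mathcal E_T$, and the last term is at most $0.23\,\mathcal E_T$. ∎

**Remark 3.** The lower bound concerns the server iterates of the stated class. It does not cover one local step per round, server momentum, or a separate server step size. In particular, it is not a lower bound for all algorithms.

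### D. Alternating Step Sizes

Equations (2)–(4) remain meaningful for $\eta_t=0$. Such a round leaves the model unchanged and recomputes the correction under the current labels, like the gradient exchange in [16], [17].

**Theorem 3.** *Let Assumptions 1–3 hold, let $T$ be even, and let $\eta,h,b$ be as in Theorem 1. Run (2)–(4) with $\eta_t=0$ for odd $t$ and $\eta_t=\eta$ for even $t$. Then, for every $\alpha_1\ge0$,*
$$
\frac1T\sum_{t=1}^TP_t\le\frac{5\Delta}{hT}+3Lh\sigma_1^2+27b^2\sigma_2^2.
$$

*Proof:* See Appendix A.

With exact gradients and equal $\tau_k$, the choice $Lh=1/10$ gives the bound $50L\Delta/T$. For hard labels, this schedule is polynomially faster in the worst case than every non-increasing schedule covered by Theorem 2.

## V. A Logistic Regression Example

Theorem 2 uses a nonlinear model and many classes. For Fed-SHVR itself, the cube-root threshold already appears in a linear model with the KL regularizer.

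**Example 1:** There are two equally weighted clients, indexed by $+$ and $-$. Each takes $\tau\ge2$ exact gradient steps of size $\eta$. Put
$$
h=\eta\tau,\qquad w=\frac{\eta^2\tau(\tau-1)}2,\qquad \gamma=\frac w{4h}.
$$
There are two classes, and a feature $u\in\mathbb R^2$ has logits $(\langle\theta,u\rangle,-\langle\theta,u\rangle)$. Client $\pm$ holds the labeled feature $(1,\pm1)$, once with each class, and one unlabeled feature $u_\pm=(\gamma,\pm1)$. We take $\alpha_0=1$, $\alpha_2=0$ and the KL regularizer.

For $h\le1/40$, the assumptions hold with $L=4$, $G=2$ and $m=\alpha_1$. Theorem 1 then shows that $P_t+W_t\to0$ from every initial model if $\alpha_1\ge2560h^3$.

**Theorem 4.** *There are absolute constants $c,h_0>0$ with the following property. If $0<h\le h_0$ and*
$$
0\le\alpha_1\le\frac{c\,h^3}{\log(1/h)},
$$
*then Fed-SHVR on Example 1 converges to a cycle of period two from a nonempty open set of initial models. On this cycle, both pseudo labels switch class in every round, $P_t\ge h^2/400$, and $W_t\ge1$.*

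*Proof:* See Appendix C.

Thus the optimality gap of [1] stays above one on the cycle, although the gradients are exact and every frozen-label objective is convex.

## VI. Conclusion

For equal numbers of local steps, we have determined the step-size threshold and the tuned noise-free rate of Fed-SHVR up to absolute constants. Under non-increasing step sizes of at most $2/L$ and plain averaging, no deterministic stale correction improves them. Refreshing the correction after relabeling does. We leave open the case of randomized corrections, and whether the lower bound for arbitrary corrections holds with a fixed number of classes and the KL regularizer.

## Appendix A: The Proofs of Theorems 1 and 3

### A. Some Auxiliary Lemmas

Both lemmas allow varying step sizes with $b_t:=L\eta_t\hat\tau\le1/10$. Write $f^t=\sum_k\omega_kf_k^t$, so that $f^t(\theta^t)=\Phi(\theta^t)$. Decompose
$$
\bar g_k^t=\bar\nabla_k^t+\bar n_k^t,\qquad \bar\nabla_k^t=\frac1{\tau_k}\sum_{q=1}^{\tau_k}\nabla f_k^t(\theta_k^{t,q-1}),
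$$
and let $\bar\nabla^t,\bar n^t$ be the weighted averages over $k$. Define the drift
$$
\Xi_t=L^2\sum_k\frac{\omega_k}{\tau_k}\sum_{q=1}^{\tau_k}\mathbb E\|\theta_k^{t,q-1}-\theta^t\|^2.
$$
The noise terms are uncorrelated, and $\sigma_1\le\sigma_2$. Together with Jensen's inequality and Assumption 2, this gives
$$
\begin{gathered}
\mathbb E\|\bar n^t\|^2\le\sigma_1^2,\qquad \sum_k\omega_k\mathbb E\|\bar n_k^t\|^2\le\sigma_2^2,\\
\mathbb E\|\bar\nabla^t-\nabla f^t(\theta^t)\|^2\le\sum_k\omega_k\mathbb E\|\bar\nabla_k^t-\nabla f_k^t(\theta^t)\|^2\le\Xi_t.
\end{gathered}\tag{6}
$$

**Lemma 1.** *For all $t\ge1$,*
$$
\mathbb E\Phi(\theta^{t+1})\le\mathbb E\Phi(\theta^t)-\frac{h_t}2(P_t-\Xi_t)+Lh_t^2\sigma_1^2-\frac m2W_{t+1}.
$$

*Proof:* Smoothness, unbiasedness and (6) give
$$
\mathbb Ef^t(\theta^{t+1})\le\mathbb E\Phi(\theta^t)-h_t\mathbb E\langle\nabla f^t(\theta^t),\bar\nabla^t\rangle+Lh_t^2\big(\mathbb E\|\bar\nabla^t\|^2+\sigma_1^2\big).
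$$
By (6), the expected inner product is at least $\frac12(P_t+\mathbb E\|\bar\nabla^t\|^2-\Xi_t)$. Since $Lh_t\le1/2$, the resulting coefficient of $\mathbb E\|\bar\nabla^t\|^2$ is nonpositive.

Finally, $v_k^{t+2}$ minimizes the $m$-strongly convex function $F_k(\theta^{t+1},\cdot)$. Hence
$$
\Phi(\theta^{t+1})\le f^t(\theta^{t+1})-\frac m2\sum_k\omega_k\|v_k^{t+2}-v_k^{t+1}\|^2.
$$
Combining these bounds proves the claim. ∎

**Lemma 2.** *With the corrections (4), we have $\Xi_1\le4b_1^2(2L\Delta+\sigma_2^2)$, and for $t\ge2$,*
$$
\Xi_t\le4b_t^2\big(P_t+P_{t-1}+4G^2W_t+5\Xi_{t-1}+6\sigma_2^2\big).
$$

*Proof:* Let $A_t=\sum_k\omega_k\mathbb E\|\nabla f_k^t(\theta^t)+d_k^t\|^2$. Split each direction in (2) into three parts: $\nabla f_k^t(\theta^t)+d_k^t$, the change of the true gradient since $\theta^t$, and the noise. Summing at most $\tau_k$ steps, squaring and averaging gives
$$
\Xi_t\le3b_t^2(A_t+\Xi_t+\sigma_2^2).
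$$
Since $b_t\le1/10$,
$$
\Xi_t\le4b_t^2(A_t+\sigma_2^2).\tag{7}
$$
An $L$-smooth function satisfies $\|\nabla f\|^2\le2L(f-\inf f)$. Thus $A_1\le2L\Delta$, which proves the first claim.

For $t\ge2$, put $\delta_k=\nabla f_k^t(\theta^t)-\bar g_k^{t-1}$. By (4),
$$
\nabla f_k^t(\theta^t)+d_k^t=\nabla f^t(\theta^t)+\delta_k-\sum_l\omega_l\delta_l,
$$
so $A_t\le P_t+\sum_k\omega_k\mathbb E\|\delta_k\|^2$. Moreover,
$$
\begin{aligned}
\delta_k={}&[\nabla f_k^t(\theta^t)-\nabla f_k^{t-1}(\theta^t)]+[\nabla f_k^{t-1}(\theta^t)-\nabla f_k^{t-1}(\theta^{t-1})]\\
&+[\nabla f_k^{t-1}(\theta^{t-1})-\bar\nabla_k^{t-1}]-\bar n_k^{t-1}.
\end{aligned}
$$
Assumption 2 and (6) therefore yield
$$
A_t\le P_t+4\big(G^2W_t+L^2\mathbb E\|\theta^t-\theta^{t-1}\|^2+\Xi_{t-1}+\sigma_2^2\big).
$$
By (3) and (6), $L^2\mathbb E\|\theta^t-\theta^{t-1}\|^2\le0.03(P_{t-1}+\Xi_{t-1}+\sigma_2^2)$. Substituting into (7) completes the proof. ∎

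### B. The Proof of Theorem 1

All sums run over $t=1,\dots,T$. Summing Lemma 2 and using $20b^2\le1/5$ gives
$$
\sum\Xi_t\le10b^2L\Delta+10b^2\sum P_t+20b^2G^2\sum W_{t+1}+30b^2T\sigma_2^2.
$$
Summing Lemma 1 gives
$$
\sum\Big(P_t+\frac mhW_{t+1}\Big)\le\frac{2\Delta}h+\sum\Xi_t+2LhT\sigma_1^2.
$$
Since $10b^2\le0.1$ and $Lh\le0.1$, we obtain
$$
0.9\sum\Big(P_t+\frac m{2h}W_{t+1}\Big)\le\frac{2.01\Delta}h+2LhT\sigma_1^2+30b^2T\sigma_2^2+\Big(20b^2G^2-\frac m{2h}\Big)\sum W_{t+1}.
$$
The last term is nonpositive if $40\kappa Lhb^2\le1$. It is always at most $20b^2\zeta^2T$, because $W_{t+1}\le D^2$. Dividing by $0.9T$ proves (5). ∎

### C. The Proof of Theorem 3

For even $t$, we have $\theta^t=\theta^{t-1}$. Hence $W_t=0$, $\Xi_{t-1}=0$ and $P_{t-1}=P_t$. Lemma 2 gives $\Xi_t\le0.08P_t+24b^2\sigma_2^2$.

The value of $\Phi$ does not change in odd rounds. Summing Lemma 1 over even rounds therefore gives
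$$
0.92\sum_{t\text{ even}}P_t\le\frac{2\Delta}h+\frac T2\big(2Lh\sigma_1^2+24b^2\sigma_2^2\big).
$$
The sum over all rounds is twice the sum over even rounds, and the result follows. ∎

## Appendix B: The Proof of Theorem 2

### A. An Auxiliary Lemma

Set $G=\zeta/\sqrt2$, $m=G^2/(L\kappa)$, and
$$
a=\frac\zeta4,\quad R=\frac{2a}L,\quad\lambda=\frac L6,\quad h_*=\frac{64\rho}L,\quad p=\frac{\rho\zeta}6,\quad\nu=\frac{p^2h_*}2=\frac{8\rho^3\zeta^2}{9L}.
$$
Since $\kappa^{-1/3}\le\rho\le1/8$,
$$
\lambda R=\frac a3,\quad p=\frac{\lambda ah_*}{16}\le\frac a{12},\quad h_*\le\frac8L,\quad h_*p\le\frac{h_*a}4\le R,\quad m<\nu.\tag{8}
$$
For $r>0$, let $S_r$ be the odd function with $S_r'(x)=\min\{1,(2-|x|/r)_+\}$. It is nondecreasing, equals the identity on $[-r,r]$, and satisfies $|S_r(x)|\le\min\{|x|,3r/2\}$. Its derivative is $1/r$-Lipschitz. Write $S=S_R$ and define
$$
\phi(x,y)=pS(x)-aS(y)-\lambda S(x)S(y).
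$$
On the axis $y=0$, this function increases with $x$. Nevertheless, gradient descent from the origin ends at a positive value of $x$.

**Lemma 3.** *Let $\eta\le2/L$, $\tau\ge2$ and $h=\eta\tau\ge h_*$. After $\tau$ gradient steps of size $\eta$ on $\phi$ from the origin, the first coordinate $X(\eta)$ satisfies*
$$
X(\eta)\ge\min\{R,hp\}.
$$
*In particular, $S(X(\eta))\ge h_*p$.*

*Proof:* With $\psi_q=\lambda S(y_q)-p$, the iteration is
$$
x_{q+1}=x_q+\eta S'(x_q)\psi_q,\qquad y_{q+1}=y_q+\eta S'(y_q)\big(a+\lambda S(x_q)\big).
$$
Since $a+\lambda S(x_q)\ge a/2$, the sequence $y_q$ is nondecreasing and $S(y_q)\ge\min\{q\eta a/2,R\}$. Thus $\psi_q$ is nondecreasing.

As $\lambda R>p$, we can have $\psi_q<0$ only if $q\eta<2p/(\lambda a)=h_*/8\le1/L$. Consequently, $x_q\ge-p(1/L+\eta)\ge-R$ for all $q$.

If some $x_q$ with $q\le\tau$ exceeds $R$, then an earlier value of $\psi$ was positive. All later increments of $x$ are nonnegative, so $X(\eta)\ge R$.

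Otherwise $S'(x_q)=1$ throughout. The concave function $q\mapsto\min\{q\eta a/2,R\}$ vanishes at zero, so its mean over $0,\dots,\tau-1$ is at least half its last value. Using $(\tau-1)\eta\ge h_*/2$ and (8), we get
$$
X(\eta)=\eta\sum_{q=0}^{\tau-1}\psi_q\ge h\Big(\frac{\lambda ah_*}8-p\Big)=hp.
$$
The final assertion follows from $h_*p\le R$. ∎

### B. A Family of Instances

Put
$$
\epsilon^2=\min\Big\{p^2,\frac{\Delta}{2h_*T}\Big\},\qquad R'=\frac{\Delta}{2\epsilon}\ge\epsilon h_*T.
$$
An instance is specified by an index $n\in\{1,\dots,T+1\}$, coefficients $c_j\in[0,p/2]$, and orthonormal vectors $e_1,e_1',\dots,e_T,e_T'$ in $\mathbb R^{2T+1}$. Write $x_j=\langle e_j,\theta\rangle$ and $y_j=\langle e_j',\theta\rangle$. Let $B_1=\nu$, and let $B_j=c_{j-1}S(x_{j-1})$ for $j\ge2$.

For the clients $\pm$ and the classes $j=1,\dots,T+1$, define
$$
\ell_{\pm,j}(\theta)=\begin{cases}\phi(x_j,\pm y_j)-B_j,&j<n,\\ -\epsilon S_{R'}(x_j)-B_j,&j=n\le T,\\ 0,&\text{otherwise.}\end{cases}
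$$
With $c_0=\log(T+1)+\Delta+1$, the objectives are
$$
F_\pm(\theta,v)=c_0+\langle v,\ell_\pm(\theta)\rangle+\frac m2\|v\|^2,\tag{9}
$$
where $v$ ranges over one simplex. Thus $D=\sqrt2$ and $GD=\zeta$. We check the required properties for every member of the family.

*Smoothness in $\theta$.* Almost everywhere,
$$
|\phi_{xx}|\le\frac{p+a/2}R,\qquad|\phi_{yy}|\le\frac{3a}{2R},\qquad|\phi_{xy}|\le\frac a{3R}.
$$
So $\phi$ is smooth with constant $2a/R=L$. The constants for $B_j$ and $\epsilon S_{R'}$ are at most $p/(2R)\le L$ and $2\epsilon^2/\Delta\le L$. The two terms of $\ell_{\pm,j}$ use orthogonal coordinates. Hence each $\ell_{\pm,j}$, and every convex combination of them, is $L$-smooth.

*Dependence on $v$.* The first terms of the functions $\ell_{\pm,j}$ have mutually orthogonal gradients of norm at most $2a$. The terms $B_j$ have mutually orthogonal gradients of norm at most $p/2$. So $\nabla_\theta F_\pm$ is Lipschitz in $v$ with constant $2a+p/2\le G$.

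*Initial gap.* We have $aR=\zeta^2/(8L)\le\Delta/8$. Therefore
$$
|\phi|\le3aR\le\frac{3\Delta}8,\qquad|\epsilon S_{R'}|\le\frac{3\Delta}4,\qquad|B_j|\le\frac{aR}{16}\le\frac\Delta{128}.
$$
It follows that $\ell_{\pm,j}\ge-\Delta$ and $\inf F_\pm\ge c_0-\Delta$. Choosing class 1 at the origin gives $\Phi(0)\le c_0-\nu+m/2\le c_0$. The gap is thus at most $\Delta$.

*The form (1).* Take $\alpha_0=1$, $\alpha_1=m$, $\alpha_2=0$ and $r_1=\frac12\|\cdot\|^2$. Give client $\pm$ one unlabeled sample with logits $-\ell_\pm(\theta)$. Its cross entropy is $\langle v,\ell_\pm\rangle+\Lambda_\pm$, where
$$
\Lambda_\pm=\log\sum_je^{-\ell_{\pm,j}}\le c_0-1.
$$
Give the client also one labeled sample, to whose true class the model assigns probability $e^{\Lambda_\pm-c_0}\in(0,1)$. Its cross entropy is $c_0-\Lambda_\pm$. The total is (9).

### C. The Proof of Theorem 2

We choose the instance while the method runs. Let $n$ be the first round with $h_n<h_*$, or $T+1$ if there is none. In each round $t\le\min\{n,T\}$, the method first announces $\eta_t$ and $d_+^t=-d_-^t$. We then choose $e_t,e_t'$ orthogonal to $d_+^t$ and to all previously chosen vectors. The dimension permits this. If $t<n$, we also set
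$$
X_t=X(\eta_t),\qquad c_t=\frac{\nu}{S(X_t)}\le\frac p2,
$$
where the inequality follows from Lemma 3. Parameters that are never used are filled in arbitrarily.

We claim that, at the start of each round $t\le\min\{n,T\}$:

- (a) $\theta^t\in\operatorname{span}\{e_1,\dots,e_{t-1}\}$;
- (b) $x_{t-1}=X_{t-1}$ if $t\ge2$;
- (c) $\ell_{\pm,j}(\theta^t)\ge0$ for all $j<t$.

These statements hold for $t=1$. Suppose they hold for $t$. Whatever the later choices are, we have $\ell_{\pm,t}(\theta^t)=-\nu$ and $\ell_{\pm,j}(\theta^t)\ge0$ for $j\ne t$. Since $\nu>m$, the optimality condition on the simplex shows that both clients choose the vertex of class $t$. Hence
$$
f_\pm^t=c_0+\frac m2+\ell_{\pm,t},\qquad\Phi(\theta^t)=c_0+\frac m2-\nu.\tag{10}
$$
These labels and functions do not depend on choices made after round $t$. The method therefore makes the same announcements when it is run on the completed instance.

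*Rounds with $t<n$.* The derivative of $f^t$ along $e_t$ at $\theta^t$ equals $p$. Together with (10), this gives part 1 of the theorem, once the induction is complete.

The corrections are orthogonal to $e_t$ and $e_t'$. So the coordinates $(x_t,\pm y_t)$ of client $\pm$ follow the iteration of Lemma 3, and the server obtains $(x_t,y_t)=(X_t,0)$. If $t\ge2$, every local gradient has $e_{t-1}$-component in $[-c_{t-1},0]$, wherever it is evaluated. By (3), the server increases $x_{t-1}$ by an amount in $[0,h_tc_{t-1}]$. It does not move in any other direction.

This proves (a) and (b) for $t+1$, and shows that no $\ell_{\pm,j}$ with $j<t$ decreases. It remains to prove (c) for $j=t$.

We first show that $B_t(\theta^{t+1})\le2\nu$. This is clear for $t=1$. For $t\ge2$, there are two cases.

- If $X_{t-1}\ge R$, then $S(x_{t-1})\le3R/2\le2S(X_{t-1})$.
- If $X_{t-1}<R$, then Lemma 3 and $h_t\le h_{t-1}$ give $X_{t-1}\ge h_{t-1}p\ge h_tc_{t-1}$. So $S(x_{t-1})\le x_{t-1}\le2X_{t-1}=2S(X_{t-1})$.

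Multiplying by $c_{t-1}$ gives the bound. Therefore
$$
\ell_{\pm,t}(\theta^{t+1})\ge pS(X_t)-2\nu\ge p^2h_*-2\nu=0,
$$
which completes the induction.

*Rounds with $t\ge n$.* All remaining step sizes satisfy $h_t<h_*$. While the label is class $n$, only $x_n$ and, if $n\ge2$, $x_{n-1}$ change at the server. Both are nondecreasing, whatever the corrections are. Thus $\ell_{\pm,n}$ stays at most $-\nu$ and the other losses stay nonnegative, so the label remains class $n$.

The coordinate $x_n$ starts at zero and grows by at most $h_*\epsilon$ per round. It therefore stays in $[0,R']$ through round $T$. On this interval the derivative of $f^t$ along $e_n$ equals $-\epsilon$, so $P_t\ge\epsilon^2$. Since $p\ge\epsilon$, this bound holds in all rounds, which is part 2. ∎

## Appendix C: The Proof of Theorem 4

Throughout, $h$ is sufficiently small and all $\mathcal O(\cdot)$ constants are absolute. Note that $h^2/4\le w\le h^2/2$ and $h/16\le\gamma\le h/8$.

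### A. One Round of the Algorithm

Write $\theta=(x,y)$, and write a pseudo label as $(\frac{1+s}2,\frac{1-s}2)$. Up to a term independent of $\theta$,
$$
F_\pm=\log\cosh(x\pm y)+\log\cosh(\gamma x\pm y)-s\,(\gamma x\pm y).
$$
With $z=\langle\theta,u_\pm\rangle$, relabeling gives $s=\tanh(z/\alpha_1)$, or $s=\operatorname{sign}z$ if $\alpha_1=0$. For $\alpha_1>0$, we have $1-|s|\le2e^{-2|z|/\alpha_1}$ and $|ds/dz|\le4\alpha_1^{-1}e^{-2|z|/\alpha_1}$. If $c$ is small enough, it follows in both cases that
$$
1-|s|\le h^2\quad\text{and}\quad|ds/dz|\le h^2\qquad\text{whenever }|z|\ge h^3/512.\tag{11}
$$

Let $\theta_\pm$ be the final local iterate, viewed as a function of the starting point $\theta$, the label $s_\pm$ and the correction $d_\pm$. Suppose $\|\theta\|\le h$, $|s_\pm|\le1$ and $\|d_\pm\|\le2$. The gradients are bounded, so all local iterates are $\mathcal O(h)$. The Hessians at these iterates equal $H_\pm+\mathcal O(h)$, where
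$$
H_\pm=\begin{pmatrix}1&\pm1\\ \pm1&2\end{pmatrix}.
$$
A product of $q\le\tau$ matrices of the form $I-\eta(H_\pm+\mathcal O(h))$ equals $I-q\eta H_\pm+\mathcal O(h^2)$. Differentiating (2), with dots denoting first variations, therefore gives
$$
\dot\theta_\pm=\big(I-hH_\pm+\mathcal O(h^2)\big)\dot\theta+\big(hI-wH_\pm+\mathcal O(h^3)\big)(\dot s_\pm u_\pm-\dot d_\pm).\tag{12}
$$
By (2)–(4), the next state is
$$
\theta^{\rm new}=\frac{\theta_++\theta_-}2,\qquad d_\pm^{\rm new}=d_\pm+\frac{\theta_\pm-\theta^{\rm new}}h.\tag{13}
$$

### B. Existence of the Cycle

The clients are mirror images under $y\mapsto-y$. Hence states of the form $\theta=(w\xi,0)$, $d_\pm=(0,\pm d)$, with a common label $s$, lead to states of the same form. Let $\Psi(\xi,d,s)$ be the next value of $(\xi,d)$. This map is odd. By (12)–(13), on the box $|\xi|,|d|\le2$, $|s|\le1$,
$$
\frac{\partial\Psi}{\partial(\xi,d,s)}=\begin{pmatrix}1-h+\mathcal O(h^2)&1+\mathcal O(h)&-\frac34+\mathcal O(h)\\ \mathcal O(h^2)&\mathcal O(h)&1+\mathcal O(h)\end{pmatrix}.\tag{14}
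$$
Integrating from the origin gives $\Psi(\xi,d,s)=(\xi+d-\frac34s,\ s)+\mathcal O(h)$.

Let $s(\xi)$ be the actual label, and put $\mathcal M(\xi,d)=-\Psi(\xi,d,s(\xi))$. For $\xi\ge1/8$, we have $z=\gamma w\xi\ge h^3/512$. So (11) applies, and within the box,
$$
\mathcal M(\xi,d)=\big(\tfrac34-\xi-d,\ -1\big)+\mathcal O(h).\tag{15}
$$

Let $Q=[\frac18,\frac{13}8]\times[-\frac32,-\frac12]$. By (15), the map $\frac12(\mathrm{id}+\mathcal M)$ sends $Q$ into itself. Brouwer's theorem gives a fixed point $(\xi_*,d_*)$ of $\mathcal M$, and (15) shows that it equals $(\frac78,-1)+\mathcal O(h)$.

By (11) and (14), $\mathcal M$ is $(1-h/2)$-Lipschitz on $Q$ in the norm $|\xi|+2|d|$. The ball of radius $1/2$ about $(\xi_*,d_*)$ in this norm lies in $Q$. Every orbit that enters this ball therefore converges to the fixed point.

Start Fed-SHVR at $\theta^1=(w/4,0)$, so that $(\xi,d)=(\frac14,0)$. Then $\mathcal M(\frac14,0)=(\frac12,-1)+\mathcal O(h)$ lies in the ball. By oddness, the state in round $t$ is $(-1)^{t-1}\mathcal M^{t-1}(\frac14,0)$. It converges to the cycle $\pm(\xi_*,d_*)$.

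On this cycle, $s$ alternates in sign and $|s|\ge1-h^2$. Hence $W_t=2s^2\ge1$. Also $|x|\le h^2$, so
$$
|\partial_xF|=|\tanh x+\gamma\tanh(\gamma x)-\gamma s|\ge\frac h{16}(1-h^2)-2h^2\ge\frac h{20}.
$$

### C. Stability of the Cycle

Now allow arbitrary perturbations of $(\theta,d_+)\in\mathbb R^4$, with $d_-=-d_+$. Near either point of the cycle, (11) gives $|\dot s_\pm|=\mathcal O(h^2)\|\dot\theta\|$. Equations (12)–(13) yield
$$
\begin{aligned}
\dot\theta^{\rm new}&=\big(I-h\operatorname{diag}(1,2)+\mathcal O(h^2)\big)\dot\theta+\mathcal O(h^2)\,\dot d_+,\\
\dot d_+^{\rm new}&=\mathcal O(1)\,\dot\theta+\mathcal O(h)\,\dot d_+.
\end{aligned}
$$
This linear map is a strict contraction in the norm $\|\dot\theta\|+h^{3/2}\|\dot d_+\|$. The cycle therefore attracts a neighborhood in the full state space.

The round map is continuous along the orbit of $(w/4,0)$, even for hard labels, because the unlabeled logits never vanish on it. Hence all initial models sufficiently close to $(w/4,0)$ also converge to the cycle. ∎
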